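# The Error Probability of Unbounded Contention Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown number $k$ of anonymous nodes share a channel without collision detection. Each must deliver one message and then leaves. Linear-time protocols for this task are known, and we ask how reliable they can be. For every constant $C>e$, the best error probability attainable in $Ck$ steps is $\exp(-\Theta(k/\log k))$. The lower bound holds for some $k$ in every interval $[n,2n]$, and it allows adaptive protocols, shared randomness and messages of any length.

For *fair* protocols, in which all nodes use one transmission probability determined by the past successes and failures, we find the exact exponent. It is $\rho(C-e)k/\ln k$, where $\rho=\sum_{j\ge1}(j-1)!/j^{j+1}\approx1.1577$.

The upper bound comes from a fair protocol that knows neither $k$, nor a bound on $k$, nor the target error $\varepsilon$. For any fixed $\xi>0$, it finishes within $(e+\xi)k+(1/\rho+\xi)\ln\frac1\varepsilon\ln\ln\frac1\varepsilon+O(1)$ steps with probability at least $1-\varepsilon$. The order of the second term is optimal for all protocols, and both constants are optimal for fair ones.

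## 1 Introduction

When many users compete for a resource that serves one of them at a time, a randomized protocol is judged by its running time and by its chance of overrunning that time. For a batch of $k$ users, the optimal order of the running time is known to be linear. This paper is about the chance of overrunning it.

Fernández Anta and Mosteiro [10] gave a protocol that remains linear for error probabilities as small as $2^{-\sqrt k}$. It must be told the target error, which in turn requires an upper bound on the number of users. Fernández Anta, Mosteiro and Muñoz [11] removed this requirement and called the resulting setting *unbounded*. Their protocols, One-fail Adaptive and Exp Back-on/Back-off, are linear, but the guaranteed error is only polynomially small in $k$.

How much reliability must be given up for not knowing $k$? If $k$ is known, error $\exp(-\Omega(k))$ in linear time is easy. If it is not, a protocol still hears $k$ successful messages, and one might expect these to reveal enough about $k$ to do equally well.

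We show that they do not. For anonymous nodes that leave upon delivery and cannot detect collisions, a factor $\Theta(\log k)$ is lost in the exponent. The loss occurs at the end of the execution, where a small group of nodes can block one another. No protocol can learn the size of that group reliably enough in advance.

**Roadmap.** Section 2 contains the model, earlier work and our results. Section 3 presents the protocol, which is analyzed in the Appendix. Sections 4 and 5 prove the lower bounds for arbitrary and for fair protocols. Section 6 shows what changes in stronger models, and Section 7 lists open problems.

## 2 Preliminaries

**The Model:** We use the one-hop Radio Network of [11]. Time is divided into steps, and in each step every *active* node either transmits or listens. A step with exactly one transmitter is a *success*. Everybody receives its message, and the sender becomes *idle* and never transmits again. Any other step is a *failure*, and listeners cannot tell silence from collision. Nodes have no labels, and their payloads cannot serve as labels.

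Formally, each node has an independent, infinite, uniformly random tape $\omega$. A *history* $h$ lists, for each past step, either "failure" or the whole tape of the successful node. This covers anything that node could put in its message. A *protocol* is a measurable function $A$, and an active node transmits in step $t$ if and only if $A(\omega,h_{<t})=1$.

A protocol is *fair* if in each step all active nodes transmit independently with the same probability, and this probability depends only on which earlier steps were successes. One-fail Adaptive is fair.

We prove each lower bound for a sum of error probabilities over a range of $k$ that does not depend on the protocol. By averaging, the bounds also hold when the nodes share a random string.

**The Problem:** In *static $k$-selection*, $k$ nodes are active at step 1 and all of them must deliver their messages. We write $\mathrm{err}(k,T)$ for the probability that some node is still active after $T$ steps.

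**Related Work:** Linear time for unknown $k$ is attained by the sawtooth technique of Greenberg and Leiserson [13]. Bender et al. [5] showed that monotone windowed back-off cannot attain it.

The protocol of [10] takes $(e+1+\xi)k+O(\log^2(1/\varepsilon))$ steps with probability $1-2\varepsilon$. It must be given $\varepsilon$, and $1/\varepsilon$ must exceed the network size. In [11], One-fail Adaptive takes about $7.4k$ steps with error $2/(k+1)$, and the sawtooth protocol Exp Back-on/Back-off takes about $14.9k$ steps with error $k^{-\Omega(1)}$. A finer analysis cannot make the latter very reliable. It uses $O(\log^2k)$ windows in linear time, and two given nodes pick the same step in all of them with probability $\exp(-O(\log^3k))$. We know of no linear-time guarantee in this model with smaller error than that of [10]; see the survey [3].

With the same feedback, Foss, Hajek and Turlikov [12] stabilize Poisson arrivals of any rate below $1/e$. Bender, Kopelowitz, Kuszmaul and Pettie [7] obtain constant throughput for adversarial arrivals.

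The dependence on $\varepsilon$ has been studied for *wake-up*, where only the first success is required and $k$ may be anywhere in $[1,n]$. The Decay strategy of Bar-Yehuda, Goldreich and Itai [4] takes $O(\log n\log(1/\varepsilon))$ steps. Improving on Jurdziński and Stachowiak [15], Farach-Colton, Fernandes and Mosteiro [9] proved a matching bound for protocols with predetermined transmission probabilities. Newport [16] proved $\Omega(\log^2 n)$ for all protocols at error $1/n$.

These bounds exploit the fact that one step serves only a few scales of $k$, an idea found in Alon et al. [1] and recently in [6]. We use it too. They do not answer our question, however: if $k\in[n,2n]$ for a known $n$, wake-up takes only $O(\log(1/\varepsilon))$ steps. We must show that uncertainty over many scales *arises* near the end, whatever the protocol learned from the earlier deliveries.

**Our Results:** Let
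$$F(\lambda)=-\ln(1-\lambda e^{-\lambda}),\qquad \rho=\int_0^\infty F(\lambda)\frac{d\lambda}{\lambda}=\sum_{j\ge1}\frac{(j-1)!}{j^{j+1}} .$$
The series comes from expanding the logarithm. In the model above we prove the following.

- For any fixed $0<\xi<1$, a fair protocol with no information on $k$ has $\mathrm{err}(k,T)\le\exp(-(\rho-\xi)(T-ek)/\ln T)$ for all large $T\ge(e+\xi)k$ (Theorem 1). This improves both terms in the running time of [10], without knowledge of $\varepsilon$ (Corollary 1).
- For $2\le\Delta\le n\le T$, every protocol has $\mathrm{err}(k,T)\ge\exp(-O(T/\ln\Delta))$ for some $k\in[n,n+\Delta]$ (Theorem 2). This is tight when $n,\Delta,T$ are known and $T/n$ exceeds a suitable constant (Theorem 4).
- For fair protocols and $T=Ck$ with $C>e$ constant, the constant $\rho$ cannot be improved (Theorem 3).

The constant for arbitrary protocols is not determined here.

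Throughout, $s(a,p)=ap(1-p)^{a-1}$ is the probability of a success when $a$ nodes transmit independently with probability $p$. We use three standard facts.

**Fact 1.**
(i) If $1\le a\le g$, then $s(a,1/g)\ge a/(eg)$.
(ii) For $a\ge2$ we have $\max_p s(a,p)=(1-1/a)^{a-1}\le1/2$, and this maximum tends to $1/e$ as $a\to\infty$.
(iii) If $p=1-e^{-u}$ with $u>0$, then $s(a,p)=\frac{e^u-1}{u}\,au\,e^{-au}\ge au\,e^{-au}$.

**Fact 2** (Hoeffding [14], with stochastic domination). Let $Z_1,\dots,Z_b$ be $0/1$ variables, each equal to $1$ with conditional probability at least $q$ given the past. Then $\Pr(\sum Z_t\le(q-\gamma)b)\le e^{-2\gamma^2b}$ for $\gamma>0$. The symmetric bound holds for the upper tail when the conditional probabilities are at most $q$.

**Fact 3.** A Riemann sum of mesh $u$ for a function of total variation $V$ differs from the integral by at most $uV$.

## 3 Back-on/Sweep

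The protocol runs in epochs of geometrically growing size $N$. Each epoch has two stages.

The *back-on stage* is a sawtooth, as in [11, 13], driven by the observed successes, as in [10, 11]. It keeps a guess $g$, meant to be an upper bound on the number of active nodes. The guess is lowered only after a window with too few successes. Every other window pays for itself at about $e$ steps per message. All windows of an epoch have the same, nearly linear, length, so a wrong decision is very unlikely. The price is that the stage can afford only $O(\log\log N)$ scales of $g$.

The *sweep stage* handles the remaining scales. It is a version of Decay [4] with a much finer grid of probabilities.

**Algorithm 1.** Back-on/Sweep, with a constant $0<\delta<1/4$. A node stops upon delivery.

```
for i = 1, 2, ... do                                // epoch i
    N ← (1+δ)^i;   D ← ⌈ln N⌉;   b ← ⌈N/√D⌉;   g ← N·D
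    while g > max{1, N/D³} do                       // back-on stage
        for b steps, transmit with probability 1/g  // one window
        if the window had fewer than (1−2δ)b/e successes then
            g ← (1−δ)g
    repeat ⌈δN/D²⌉ times                            // sweep stage
        for j = 1, ..., D² do                       // one sweep
            transmit with probability 1 − exp(−D·e^(−j/D))
```

The protocol is fair. The following theorem is proved in the Appendix.

**Theorem 1.** *For every $0<\xi<1$ there are $\delta$ and $T_0$ such that, for all $k\ge1$ and all $T\ge\max\{(e+\xi)k,\,T_0\}$, Back-on/Sweep satisfies*
$$\mathrm{err}(k,T)\le\exp\left(-(\rho-\xi)\frac{T-ek}{\ln T}\right).$$

**Corollary 1.** *For every $0<\xi<1$ there are $\delta$ and $T_1$ with the following property. For all $k\ge1$ and $0<\varepsilon\le1/e$, writing $L=\ln(1/\varepsilon)$, Back-on/Sweep solves static $k$-selection within*
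$$T=(e+\xi)k+(1/\rho+\xi)L\ln L+T_1$$
*steps with probability at least $1-\varepsilon$.*

*Proof.* Apply Theorem 1 with some $\xi'\le\xi$ such that $(\rho-\xi')(1/\rho+\xi)>1$. We need $(\rho-\xi')(T-ek)/\ln T\ge L$ once $T$ is large. If $L\le T/\ln^2T$, this follows from $T-ek\ge\xi T/4$. Otherwise $\ln L\ge(1-o(1))\ln T$, and it follows from $T-ek\ge(1/\rho+\xi)L\ln L$. ∎

## 4 Lower Bound for Arbitrary Protocols

The idea is to find a node about which the execution reveals little, and to replace it by an unknown number of look-alikes. Since little is known about the node, look-alikes are not too improbable. Since their number ranges over many scales, for one of these scales few steps are suited to separating them.

Fix a protocol and integers $n$ and $T$. Let $v$ be a tuple of $n-1$ tapes and let $\omega$ be one more tape. In the *jammed execution* of $(v,\omega)$, the nodes with tapes $v$ behave normally. The node with tape $\omega$, the *jammer*, also decides according to $A$, but every step in which it transmits is a failure, so it never leaves.

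Let $J(v,\omega)$ be the history of the first $T$ steps of this execution. Given $v$, this history and the order in which nodes leave are determined by the set of successful steps. In particular, there are finitely many possibilities. Define
$$\beta(v)=\max_h\ \Pr_\omega\big(J(v,\omega)=h\big).$$

Let $H(q)=-q\ln q-(1-q)\ln(1-q)$.

**Lemma 1.** *For every $p\in[0,1]$, $\ \sum_{i\ge0}H\big((1-p)^{2^i}\big)\le10$.*

*Proof.* The cases $p=0$ and $p=1$ are trivial. From $\ln(1/q)\le(1-q)/\sqrt q$ we get $H(q)\le2\sqrt{q(1-q)}$. Hence $H(e^{-\lambda})\le2\min\{\sqrt\lambda,\,e^{-\lambda/2}\}$. In our sum, $\lambda$ doubles from one term to the next. The terms with $\lambda\le1$ total at most $2/(1-2^{-1/2})<7$. The others total at most $2\sum_{i\ge0}e^{-2^{i-1}}<3$. ∎

The next lemma produces the look-alikes. It uses the observation that two groups with the same union of transmission times never have a lone transmitter. Similar pigeonhole arguments are familiar from union-free and locally thin set families [2].

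**Lemma 2.** *For every $v$ and every integer $\ell\ge1$ there is an $i\in\{1,\dots,\ell\}$ such that the following holds. If the protocol is run by the $n-1$ nodes with tapes $v$ and $2^i$ new nodes with random tapes, then with probability at least $\beta(v)^{2^\ell}e^{-10T/\ell}$ no new node delivers within $T$ steps.*

*Proof.* Let $h$ attain $\beta(v)$, and let $B=\{\omega:J(v,\omega)=h\}$. All new tapes lie in $B$ with probability at least $\beta(v)^{2^\ell}$. Condition on this event. The new tapes remain independent and identically distributed.

Put $p_t=\Pr(A(\omega,h_{<t})=1\mid\omega\in B)$, and split the new nodes into two halves. Let $Y_t=1$ if some tape $\omega$ in the first half has $A(\omega,h_{<t})=1$, and $Y_t=0$ otherwise. Define $Y'_t$ likewise for the second half. The vectors $Y,Y'\in\{0,1\}^T$ are independent and have the same law. By Jensen's inequality and the subadditivity of entropy,
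$$\Pr(Y=Y')=\sum_y\Pr(Y=y)^2\ \ge\ e^{-\mathrm{Ent}(Y)}\ \ge\ \exp\Big(-\sum_{t=1}^TH\big((1-p_t)^{2^{i-1}}\big)\Big).$$
By Lemma 1, the sums in the exponent add up to at most $10T$ over $i=1,\dots,\ell$. So for some $i$ the sum is at most $10T/\ell$.

Suppose that $Y=Y'$. We show by induction on $t$ that the real execution has history $h$ and that no new node delivers.

- If $Y_t=1$, at least two new nodes transmit and the step fails. It is also a failure in $h$, because some tape in $B$ jams it.
- If $Y_t=0$, no new node transmits. The step then has the same outcome as in the jammed execution with any one of the new tapes as jammer, and that outcome is $h_t$. ∎

It remains to show that $\beta(v)$ can be large. A protocol may learn a great deal about any one node that finishes late. We show that it cannot do so for all of the last $M$ nodes at once. The proof is in the spirit of rectangle arguments in communication complexity.

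**Lemma 3.** *Suppose that $\mathrm{err}(n,T)\le1/2$. Let $1\le M\le n$ be an integer and put $\theta=(M+1)^{-2T/M}/(4n)$. Then, for $n-1$ random tapes $v$,*
$$\Pr\Big(\beta(v)\ge\frac{\theta}{(T+1)^M}\Big)\ \ge\ \frac1{4Mn^M}.$$

*Proof.* Consider an ordinary execution with tapes $\omega_1,\dots,\omega_n$. Let $\mathcal E$ be the event that all nodes deliver within $T$ steps and that the last $M$ to do so are $M,M-1,\dots,1$, in this order. By symmetry, $\Pr(\mathcal E)\ge1/(2n^M)$.

*The record.* Let $\pi_t$ be the set of the two lowest-numbered nodes in $\{1,\dots,M\}$ that transmit in step $t$, or of all of them if there are fewer than two. The *record* $\pi=(\pi_1,\dots,\pi_T)$ takes at most $(M+1)^{2T}$ values.

For $j\le M$, let $\tau_j$ be the number of steps before the first delivery by one of the nodes $1,\dots,j$, capped at $T$. Let $h^j$ be the history of these steps. Both can be computed from $\pi$ and $\omega_{>j}=(\omega_{j+1},\dots,\omega_n)$. Indeed, given the history so far, $\omega_{>j}$ determines which nodes above $j$ transmit. The size of $\pi_t\cap\{1,\dots,j\}$ tells whether none, one, or at least two of the other nodes do. Together these give the outcome of step $t$, or show that a node in $\{1,\dots,j\}$ succeeds, in which case we stop.

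This computation makes sense for any pair $(\pi,\omega_{>j})$. Let $B_j(\pi,\omega_{>j})$ be the set of tapes $\omega$ such that, for all $t\le\tau_j$,

- $A(\omega,h^j_{<t})=1$ if $j\in\pi_t$, and
- $A(\omega,h^j_{<t})=0$ if step $t$ is a success in $h^j$.

When $\pi$ is the true record, $\omega_j\in B_j(\pi,\omega_{>j})$ for every $j\le M$.

*One of the sets is large.* Fix a value of $\pi$ and expose the tapes in the order $\omega_n,\dots,\omega_1$. Each $B_j$ is determined before $\omega_j$ is exposed. Hence, with probability at most $\theta^M$, every $B_j$ has measure at most $\theta$ and contains $\omega_j$. Summing over all values of $\pi$ gives at most
$$(M+1)^{2T}\theta^M=(4n)^{-M}\le\frac1{4n^M}.$$
Therefore there is a fixed $j\le M$ such that, with probability at least $1/(4Mn^M)$, the event $\mathcal E$ holds and the set $B_j$ of the true record has measure greater than $\theta$.

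Take such an outcome, and let $v$ consist of all tapes except $\omega_j$. It suffices to show that $\beta(v)\ge\theta/(T+1)^M$.

*Replacing node $j$.* For every $\omega\in B_j$, the jammed execution of $(v,\omega)$ has the same outcomes as the ordinary execution in the first $\tau_j$ steps. This follows by induction on $t$, with three cases.

- Step $t$ of the ordinary execution is a success. Its sender is not $j$ and the jammer is silent, so the same node succeeds.
- It is a failure and the jammer transmits. Then it fails again.
- It is a failure and the jammer is silent. Then $j\notin\pi_t$. So either node $j$ was silent too, or two lower-numbered nodes transmit. In both cases the step fails again.

Since $\mathcal E$ holds, only the nodes $1,\dots,j-1$ and the jammer remain after step $\tau_j$. Thus $J(v,\omega)$ is determined by a set of fewer than $M$ further successful steps, and it takes at most $(T+1)^M$ values as $\omega$ ranges over $B_j$. One of these values has probability at least $\theta/(T+1)^M$. ∎

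**Theorem 2.** *There is an absolute constant $c$ such that, for all integers $2\le\Delta\le n\le T$ and every protocol, some $k\in[n,n+\Delta]$ has*
$$\mathrm{err}(k,T)\ge\exp(-cT/\ln\Delta).$$
*The protocol may depend on $n$, $\Delta$ and $T$.*

*Proof.* Let $\ell=1+\lfloor\frac14\log_2\Delta\rfloor$ and $M=4^{\ell-1}$. Then $M\le\sqrt\Delta$ and $2^\ell=2\sqrt M\le\Delta+1$. So the sizes $n-1+2^i$ in Lemma 2 all lie in $[n,n+\Delta]$. We claim that
$$\sum_{k=n}^{n+\Delta}\mathrm{err}(k,T)\ \ge\ \frac1{4Mn^M}\left(\frac{\theta}{(T+1)^M}\right)^{2\sqrt M}e^{-10T/\ell}.$$
This is trivial if $\mathrm{err}(n,T)>1/2$, and otherwise it follows from Lemmas 2 and 3. The negative logarithm of the right side is
$$\frac{10T}{\ell}+\frac{4T\ln(M+1)}{\sqrt M}+O\big(M^{3/2}\ln T\big).$$
The second term is $O(T\ell/2^\ell)$ and the third is $O(T^{3/4}\ln T)$. Since $\ell=\Theta(\ln\Delta)$ and $\Delta\le T$, the total is $O(T/\ln\Delta)$. Passing from the sum to its largest term adds only $\ln(\Delta+1)$. ∎

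Taking $\Delta=n$ and $T=\lceil2Cn\rceil$, every protocol has $\mathrm{err}(k,Ck)\ge\exp(-O(k/\ln k))$ for some $k\in[n,2n]$. Theorem 1 matches this for every constant $C>e$.

## 5 Lower Bound for Fair Protocols

For a fair protocol, the probability of a sequence of successes and failures is an explicit product, which allows a sharper argument. We let the execution run naturally for about $en$ steps. We then steer it, at negligible cost in probability, to a point where the number of active nodes is uncertain over almost all scales. From there on, every step is made to fail.

Write $f(a,p)=-\ln(1-s(a,p))$.

**Lemma 4.** *As $Z\to\infty$, $\ \sum_{a\ge Z}f(a,p)/a\le\rho+o(1)$ uniformly in $p\in[0,1]$.*

*Proof.* By Fact 1(ii), $f\le2s$. So the sum is at most $2(1-p)^{Z-1}$, which is $o(1)$ if $p>Z^{-1/2}$. The case $p=0$ is trivial.

Otherwise $u=-\ln(1-p)$ is positive and $o(1)$. Fact 1(iii) gives $f(a,p)=(1+o(1))F(au)$ uniformly in $a$. With $G(\lambda)=F(\lambda)/\lambda$, the sum is therefore at most $(1+o(1))\,u\sum_{a\ge1}G(au)$.

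Now $G(\lambda)=\sum_{j\ge1}\lambda^{j-1}e^{-j\lambda}/j$, and the $j$th term is unimodal and at most $e^{1-j}$. Hence $G$ has finite total variation. Its integral is $\rho$, so Fact 3 completes the proof. ∎

**Theorem 3.** *Let $C>e$ and $\xi>0$ be constants, and let $n$ be large enough. For every fair protocol, possibly depending on $n$, some $k\in[n,n+n/\ln n]$ has*
$$\mathrm{err}(k,Ck)\ge\exp\left(-\big(\rho(C-e)+\xi\big)\frac k{\ln k}\right).$$

*Proof.* Fix a small constant $\gamma>0$ and put
$$\Lambda=\ln n,\quad Y=\lceil n/\Lambda^4\rceil,\quad X=\lceil n/\Lambda^6\rceil,\quad Z=\lceil\Lambda^3\rceil,\quad T=\lceil C(n+X)\rceil.$$
We consider $k=n+x$ with $0\le x\le X$. In this proof a history is just a sequence of successes and failures. It determines the probability $p_t$ used in step $t$, and the number $y_t$, defined as $n$ minus the number of successes before step $t$.

With $n+x$ nodes, the probability $P_x(h)$ of a history $h$ is a product. A success contributes the factor $s(y_t+x,p_t)$, and a failure contributes $1-s(y_t+x,p_t)$. The *cost* of a step is the negative logarithm of its factor. We build histories of length $T$ in three phases, each cut short if step $T$ is reached.

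*Phase 1* lasts until $n-Y$ successes have occurred. Let $\mathcal H$ be the set of complete Phase 1 histories of length at least $(e-\gamma)n$. No member of $\mathcal H$ is a prefix of another. By Fact 1(ii), each step of this phase succeeds with probability at most $1/e+o(1)$. Fact 2 then gives $P_X(\mathcal H)\ge1/2$.

We compare $P_x$ with $P_X$. Let $a=y_t+x$ and $a'=y_t+X$, so that $Y<a\le a'\le a+X$. For a success,
$$s(a,p)\ge(a/a')\,s(a',p)\ge(1-X/Y)\,s(a',p).$$
For a failure with $p=1$, both factors equal $1$. For a failure with $p=1-e^{-u}$, note that for real $a\ge2$,
$$|\partial s/\partial a|=p\,e^{-(a-1)u}\,|1-au|\le u\,e^{-au/2}(1+au)=O(1/a).$$
Since $s\le1/2$, this gives $1-s(a,p)\ge(1-O(X/Y))(1-s(a',p))$. As $TX/Y=O(n/\Lambda^2)$, we obtain
$$P_x(h)\ge e^{-O(n/\Lambda^2)}P_X(h)\qquad\text{for all }h\in\mathcal H\text{ and }0\le x\le X.$$

*Phase 2* extends each $h\in\mathcal H$ deterministically until $n-Z$ successes have occurred. Step $t$ is declared a success if and only if $n^{-3}\le p_t\le\Lambda^2/y_t$. This rule does not depend on $x$.

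In a declared failure, $s(y_t+x,p_t)\le2n\max\{n^{-3},e^{-\Lambda^2/2}\}=2/n^2$. These steps cost $o(1)$ in total. In a declared success, $p_t\le1/\Lambda\le1/2$, so
$$s(y_t+x,p_t)\ge n^{-3}e^{-2p_t(y_t+x)}\ge\exp\big(-3\Lambda-2\Lambda^2-2X\Lambda^2/y_t\big).$$
There is at most one success for each value $y_t\in(Z,Y]$. So the phase costs $O(Y\Lambda^2+X\Lambda^3)=O(n/\Lambda^2)$ for every $x$.

*Phase 3* declares all remaining steps failures. There are at most $T-(e-\gamma)n$ of them, and they cost $\sum_tf(a,p_t)$, where $a=Z+x$. Average this cost over $a\in\{Z,\dots,X\}$ with weights proportional to $1/a$. The normalizing sum is $(1-o(1))\Lambda$. By Lemma 4, there is a value $x(h)$ for which the phase costs at most $(\rho+o(1))(C-e+\gamma)n/\Lambda$.

The completed histories are distinct, and each has fewer than $n$ successes. Summing their probabilities, each under its own $x(h)$, gives
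$$\sum_{x=0}^X\mathrm{err}(n+x,T)\ \ge\ \tfrac12\exp\Big(-(\rho+o(1))(C-e+\gamma)\frac n\Lambda\Big).$$
The largest term is at least a $1/(X+1)$ fraction of the sum. The corresponding $k$ satisfies $Ck\le T$ and $k/\ln k\ge n/\Lambda$. Choosing $\gamma$ small enough proves the theorem. ∎

Theorems 1 and 3 together show that, for every $C>e$,
$$\sup_{\text{fair protocols}}\ \liminf_{k\to\infty}\ \frac{\ln k}{k}\,\ln\frac1{\mathrm{err}(k,Ck)}\ =\ \rho\,(C-e).$$
We can also state precisely in what sense Corollary 1 is optimal.

**Corollary 2.** *Let $\alpha>0$ be a constant and $\varphi$ a nonnegative function. Suppose that for every $L>1$ some protocol solves static $k$-selection, for all $k$, within $\alpha k+\varphi(L)$ steps with probability at least $1-e^{-L}$. Then $\varphi(L)=\Omega(L\ln L)$. If the protocols are fair and $\varphi(L)=\alpha'L\ln L+O(1)$, then $\alpha\ge e$ and $\alpha'\ge1/\rho$.*

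*Proof.* Apply Theorem 2 with $n=\Delta=\lceil L\rceil$ and $T=n+\lceil2\alpha n+\varphi(L)\rceil$. It gives $cT\ge L\ln L$, which proves the first claim.

For the second, take $C>\max\{\alpha,e\}$ and $L=\mu n/\ln n$, where $0<\mu<(C-\alpha)/\alpha'$. For large $n$, every $k\ge n$ has $\mathrm{err}(k,Ck)\le e^{-L}$. So Theorem 3 gives $\mu\le\rho(C-e)$, and hence $C-\alpha\le\alpha'\rho(C-e)$. Letting $C\to\infty$ yields $\alpha'\ge1/\rho$. If $\alpha<e$, letting $C$ decrease to $e$ yields a contradiction. ∎

## 6 Comparison with Stronger Models

We first show that Theorem 2 gives the correct value of partial knowledge about $k$.

**Theorem 4.** *There is a constant $C_0$ such that, for all integers $2\le\Delta\le n$ and $T\ge C_0n$,*
$$\inf_{\text{protocols}}\ \max_{n\le k\le n+\Delta}\mathrm{err}(k,T)=\exp\big(-\Theta(T/\ln\Delta)\big),$$
*where the protocols may depend on $n$, $\Delta$ and $T$.*

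*Proof.* Theorem 2 gives one direction. For the other, let $\sigma$ count the successes so far. While $n-\sigma>\Delta$, nodes transmit with probability $1/(n+\Delta-\sigma)$. By Fact 1(i), each such step succeeds with probability at least $1/(2e)$. By Fact 2, this part ends within $T/2$ steps except with probability $e^{-\Omega(T)}$. At most $2\Delta$ nodes then remain.

If $T\le\Delta^2$, they run Back-on/Sweep. By Theorem 1, the error after $T/2$ further steps is $\exp(-\Omega(T/\ln T))=\exp(-\Omega(T/\ln\Delta))$.

If $T>\Delta^2$, they cycle through the probabilities $2^{-j}$ for $0\le j\le\lceil\log_2(2\Delta)\rceil$. While a node is active, each cycle contains a success with probability at least $1/(2e)$, again by Fact 1(i). There are $\Omega(T/\ln\Delta)$ cycles. Since $T\ge\sqrt{C_0}\,\Delta^{3/2}$, their number exceeds $8e\Delta$ when $C_0$ is large, and Fact 2 applies. ∎

Thus, in linear time, even knowing $k$ up to an additive $k^{0.01}$ does not change the order of the exponent. In contrast, each of the following changes removes the logarithmic loss.

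**Proposition 1.** *Error $\exp(-\Omega(k))$ is attainable in $O(k)$ steps if (a) $k$ is known, or (b) collisions can be detected, or (c) a node may keep transmitting after its delivery.*

*Proof.* (a) Transmit with probability $1/(k-\sigma)$ after $\sigma$ successes, and use Facts 1(i) and 2.

(b) Use the tree algorithm [8], in which each colliding group splits by fair coins into two groups that are served in turn. The number of steps is one plus twice the number of splits. Each split has two nonempty parts with probability at least $1/2$, and at most $k-1$ splits can have this property. Apply Fact 2.

(c) Transmit with probability $1/t$ in step $t$ until the first success. By Fact 1(i) applied to the steps $k\le t\le2k$, this takes at most $2k$ steps except with probability $e^{-\Omega(k)}$. The sender then provides collision detection in the usual way: each failed step is repeated with this node also transmitting, and the repetition succeeds exactly when the step was silent. Apply (b). ∎

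## 7 Conclusions and Open Problems

For anonymous nodes that leave upon delivery and have no collision detection, not knowing $k$ leaves the running time linear but costs a factor $\Theta(\log k)$ in the error exponent. For fair protocols, the exponent is $\rho/\ln k$ for each step allowed beyond $ek$, when the total time is linear.

The main open problem is the constant for arbitrary protocols, where a node may correlate its own transmissions and use the contents of messages. Our bounds are also asymptotic, and the threshold $T_0$ given by the proof of Theorem 1 is very large. A protocol with similar guarantees at practical sizes would be of interest.

## Appendix: Lemmata for Back-on/Sweep

Let $N_i$ and $D_i$ be the values of $N$ and $D$ in epoch $i$. We regard the schedule as continuing, with failures only, after all nodes are idle. Asymptotic notation may depend on $\delta$ and $\xi$, but never on $k$. A window is *bad* if it lowers $g$, and *good* otherwise.

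The first lemma bounds the length of the epochs in every execution.

**Lemma 5.** *For all large enough $i$, epoch $i$ ends by step $ek/(1-2\delta)+(1+2\delta)N_i$.*

*Proof.* At least a $(1-2\delta)/e$ fraction of the steps of a good window are successes. So all good windows together have at most $ek/(1-2\delta)$ steps.

An epoch has at most $1+(4\ln D)/\delta$ bad windows, of total length $O(N\ln D/\sqrt D)=o(N)$. Its sweeps take at most $\delta N+D^2$ steps. Since $\sum_{j\le i}N_j\le(1+\delta)N_i/\delta$, the bad windows and sweeps of the first $i$ epochs take at most $(1+\delta+o(1))N_i$ steps. ∎

The next lemma shows that the back-on stage leaves few nodes active.

**Lemma 6.** *Consider an epoch with $N$ large enough and $k\le ND$. Except with probability $\exp(-\Omega(N/\sqrt D))$, at most $N/D^3$ nodes are active at the end of its back-on stage.*

*Proof.* Call a window with guess $g$ *misleading* if it is bad, starts with at most $g$ active nodes, and ends with more than $(1-\delta)g$. At the start of the stage, $g\ge k$. If no window is misleading, $g$ remains an upper bound on the number of active nodes throughout the stage, and at the end $g\le N/D^3$.

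Consider a window that starts with at most $g$ active nodes. Let $Z_t=1$ if its $t$th step is a success or starts with at most $(1-\delta)g$ active nodes, and $Z_t=0$ otherwise. By Fact 1(i), $Z_t=1$ with conditional probability at least $(1-\delta)/e$. In a misleading window, $\sum Z_t$ is the number of successes, which is less than $(1-2\delta)b/e$. By Fact 2, this has probability at most $\exp(-2\delta^2b/e^2)$.

The stage has $O(k/b)=O(D^{3/2})$ good windows and $O(\ln D)$ bad ones. A union bound completes the proof. ∎

The last lemma is the source of the constant $\rho$.

**Lemma 7.** *A sweep that starts with $a$ active nodes, where $1\le a\le N/D^2$, has no success with probability at most $\exp(-(\rho-o(1))D)$ as $N\to\infty$, uniformly in $a$.*

*Proof.* By Fact 1(iii), the negative logarithm of this probability is at least $\sum_{j=1}^{D^2}F(aDe^{-j/D})$. The function $z\mapsto F(aDe^{-z})$ is unimodal, with total variation at most $2F(1)<1$. By Fact 3, and since $aDe^{-D}\le1/D$, the sum is at least
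$$D\int_{aDe^{-D}}^{aD}F(\lambda)\frac{d\lambda}\lambda-1\ \ge\ D\int_{1/D}^{D}F(\lambda)\frac{d\lambda}\lambda-1=(\rho-o(1))D.\qquad∎$$

*Proof of Theorem 1.* Choose $\delta<\xi/16$ so small that
$$\nu=\frac{1-16\delta/\xi}{(1+\delta)(1+2\delta)}\qquad\text{satisfies}\qquad(1-\delta)\nu\rho>\rho-\xi.$$
Let $U=T-ek$. Since $T\ge(e+\xi)k$, we have $U\ge\xi T/4$, and so
$$\frac{ek}{1-2\delta}\le ek+4\delta T\le ek+\frac{16\delta}{\xi}U.$$
Let $i$ be the last epoch with $(1+2\delta)N_i\le(1-16\delta/\xi)U$. Then $N_i\ge\nu U$, and by Lemma 5 epoch $i$ ends by step $T$.

Let $i_0$ be the first epoch with $N_{i_0}\ge\delta N_i$. For $i_0\le j\le i$ we have $N_j=\Theta(T)$ and $D_j=(1+o(1))\ln T$. In particular, $k\le N_{i_0}D_{i_0}$ for large $T$. By Lemma 6, except with probability $\exp(-\Omega(T/\sqrt{\ln T}))$, at most
$$m=\lfloor N_{i_0}/D_{i_0}^3\rfloor=O(T/\ln^3T)$$
nodes are active after the back-on stage of epoch $i_0$.

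The number $Q$ of sweeps in epochs $i_0,\dots,i$ is deterministic and is $\Theta(T/\ln^2T)$. It satisfies
$$Q\ \ge\ \sum_{j=i_0}^i\frac{\delta N_j}{D_i^2}=\frac{N_{i+1}-N_{i_0}}{D_i^2}\ \ge\ \frac{(1-\delta)N_i}{D_i^2}.$$
Call one of these sweeps *wasted* if it starts with between $1$ and $m$ active nodes and has no success. For large $T$, we have $m\le N_j/D_j^2$ in each of these epochs. So by Lemma 7, each sweep is wasted with conditional probability at most $q=\exp(-(\rho-o(1))\ln T)$ given the past.

Suppose that at most $m$ nodes enter these sweeps and that one is still active after epoch $i$. Then at least $Q-m$ sweeps are wasted. Since $m\ln T=O(T/\ln^2T)$, this has probability at most
$$\binom Qm q^{Q-m}\le Q^mq^{Q-m}\le\exp\Big(-\big((1-\delta)\nu\rho-o(1)\big)\frac U{\ln T}\Big).$$
The exceptional probability from Lemma 6 is negligible in comparison. By the choice of $\delta$, the sum of the two is at most $\exp(-(\rho-\xi)U/\ln T)$ for all large $T$. ∎
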